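# Few Types, Hard Flips: Tight Conditional Lower Bounds for Parameterized Local Search on Five Partitioning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Grüttemeier, Morawietz, and Sommer [WADS '25] showed for six partitioning problems that one can decide in $k^{O(\tau)}\cdot|I|^{O(1)}$ time whether a given solution can be improved by moving at most $k$ items. Here, $\tau$ is the number of item types, which for graph problems is the neighborhood diversity. Their lower bounds use instances with many types and leave open whether the running time has to depend on $k$ at all.

We show that five of the six local search problems are W[1]-hard for $\tau$: those for Cluster Editing, Max $c$-Cut (with $c$ in the input), Vector Bin Packing, Multi Knapsack, and Nash Social Welfare. For each of them, the Exponential Time Hypothesis (ETH) rules out running time $f(\tau)\cdot|I|^{o(\tau)}$. The Strong ETH rules out running time $f(\tau)\cdot k^{(1-\varepsilon)\tau}\cdot|I|^{O(1)}$ for every $\varepsilon>0$. The exponent $\tau$ can be attained when numbers are encoded in unary, so the latter bound is tight in this case. The lower bounds hold for unweighted graphs and for identical one-dimensional bins with unary sizes, although Bin Packing itself is fixed-parameter tractable for $\tau$.

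As a by-product, maximizing the Nash social welfare is W[1]-hard for $\tau$ and, under the ETH, has no $f(\tau)\cdot|I|^{o(\tau)}$-time algorithm. This answers a question of Grüttemeier et al.

## 1 Introduction

A local search heuristic for a partitioning problem repeatedly *flips* items, that is, moves them from one bin to another. Allowing $k$ simultaneous flips removes poor local optima but makes each step more expensive. Parameterized local search asks how fast this expense grows with the *search radius* $k$ [6]. For many problems, finding an improving step is W[1]-hard for $k$ [6, 8, 9], so a second parameter is needed.

Grüttemeier, Morawietz, and Sommer [13] proposed the *number of types* $\tau$, where items of one type are interchangeable in every bin. They gave one dynamic program that covers all six problems in Table 1 and has two running-time bounds, $\tau^k\cdot2^{O(k)}\cdot|I|^{O(1)}$ and $k^{O(\tau)}\cdot|I|^{O(1)}$. They also showed that the exponent $k$ in the first bound cannot be replaced by $o(k)$ under the ETH. In their hard instances, $\tau$ grows with the input. These instances are therefore compatible with improving the second bound all the way to $f(\tau)\cdot|I|^{O(1)}$.

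There are reasons to hope for such an improvement, since few types often make even global optimization easy. Bin Packing with identical bins is fixed-parameter tractable (FPT) for the number of item sizes. This was first shown for unary sizes [12], then for explicitly listed items [18], and recently for binary multiplicities [17] and for vectors of any dimension [16]. Similarly, Max $c$-Cut is FPT for the neighborhood diversity plus $c$ [11].

A local search instance, however, also contains the current solution. Even if the bins are identical and the types are few, the contents of $N$ bins can store $N$ different vectors. A global optimizer may ignore these vectors, but an algorithm with a budget of $k$ flips cannot. Our reductions exploit this.

**Table 1.** Local search for the six problems of [13]. For the first five, the problem is W[1]-hard for $\tau$, has no $f(\tau)|I|^{o(\tau)}$-time algorithm under the ETH, and has no $f(\tau)k^{(1-\varepsilon)\tau}|I|^{O(1)}$-time algorithm under the Strong ETH (SETH).

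| Problem | Parameter $\tau$ | Result | Section |
|---|---|---|---|
| Max $c$-Cut | neighborhood diversity | hard on unweighted graphs, $c$ in the input | 4.1 |
| Cluster Editing | neighborhood diversity | hard on unweighted graphs | 4.2 |
| Vector Bin Packing | distinct vectors | hard for identical bins, dimension one, unary | 4.3 |
| Multi Knapsack | distinct items | hard for identical knapsacks, value = weight, unary | 4.3 |
| Nash Social Welfare | distinct items | hard for identical agents, unary | 4.3 |
| Vertex Cover | neighborhood diversity | solvable in $2^\tau n^{O(1)}$ time | 5 |

**Our Contributions.** In the first part (Section 3), we introduce a common source problem, Vector Selection. We show that a reduction from it yields all three lower bounds of Table 1 if it spends about one type per coordinate and keeps the search radius small.

In the second part (Section 4), we give such reductions for five local search problems. These are our main results. We also show that Nash Social Welfare itself is W[1]-hard for $\tau$ and obeys the same ETH bound, even with unary utilities. Its complexity for $\tau$ was left open in [13, Section 6].

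In the third part (Section 5), we check by standard techniques that the five problems can be solved in $(4k+1)^\tau\cdot|I|^{O(1)}$ time if all numbers are unary. In this setting and under the SETH, the best exponent of $k$ is thus $\tau$, up to lower-order terms. The sixth problem is FPT for $\tau$.

**Related Work.** The closest earlier lower bound is due to Koutecký and Zink [18]. They proved that makespan minimization on machines of different speeds is W[1]-hard for the number of job types, even for unary input. This amounts to packing bins of *different* capacities. It does not cover identical bins or unweighted graphs, and it does not determine the constant in the exponent. We borrow their idea of giving each bin only a few exact fillings, as well as their use of one item type with bin-dependent size. The W[1]-hardness in Theorem 4.7 could also be derived from their instances, by the same step that we apply to ours.

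Nguyen and Elbassioni [19] showed that Nash Social Welfare is NP-hard for three item types with binary multiplicities. Here, as in [13], the items are listed explicitly, and every constant number of types allows a polynomial-time algorithm. Gaspers et al. [10] observed for Vertex Cover that insisting on a *nearby* improvement can be the source of hardness.

Section 3 adapts known techniques. These are Behrend's construction [3], which was used in reductions to subset sum problems in [1, 2], and the grouping argument of Pătraşcu and Williams [20]. Lemma 4.4 is the classical neighborliness of the moment curve [7].

## 2 Preliminaries

We follow the terminology of [5] for parameterized complexity. By $[a,b]$ we denote the set of integers from $a$ to $b$. For every integer $x$, we let $\binom x2:=x(x-1)/2$. This number is nonnegative, and it is zero exactly for $x\in\{0,1\}$. The *norm* of a vector is its $\ell_1$-norm. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. In running times, $f$ is an arbitrary computable function.

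Two vertices $u$ and $v$ are in the same *neighborhood class* if $N(u)\setminus\{v\}=N(v)\setminus\{u\}$. The *neighborhood diversity* of a graph is the number of these classes.

In each of the following problems, a solution $\chi$ maps explicitly listed items to labeled bins.

- **Max $c$-Cut.** The items are the vertices of a graph and the bins are $c$ colors, where $c$ is part of the input. One minimizes the number of *faults*, that is, of monochromatic edges.
- **Cluster Editing.** The items are the $n$ vertices of a graph and the bins are $n$ possibly empty clusters. Each pair of vertices in a common cluster scores $+1$ if it is an edge and $-1$ otherwise. One maximizes the total *score*.
- **Vector Bin Packing.** Items and capacities are nonnegative integer vectors. One minimizes the *overload*, which is the excess of load over capacity, summed over all bins and dimensions.
- **Multi Knapsack.** The bins are knapsacks with capacities, plus one bin for unpacked items. Each item has a weight and a value for each knapsack. One maximizes the packed value without exceeding a capacity.
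- **Nash Social Welfare.** The bins are agents with additive nonnegative integer utilities. One maximizes the product of their utilities.
- **Vertex Cover.** The two bins are a vertex cover of a graph and its complement. One minimizes the size of the cover.

The *flip distance* of two solutions is the number of items on which they differ. The local search version of a problem, marked by the prefix LS, additionally receives a solution $\chi$ and an integer $k$. It asks for a strictly better solution within flip distance $k$ of $\chi$. For graph problems, $\tau$ is the neighborhood diversity. For the other problems, two items have the same type if all their numerical data agree.

We use the following facts and hypotheses.

1. Finding a clique of size $g$ in an $n$-vertex graph is W[1]-hard for $g$. Under the ETH, it cannot be done in $f(g)\cdot n^{o(g)}$ time [5].
2. In 1-in-3-SAT, one asks for an assignment that makes exactly one of the three literals of each clause true. Under the ETH, there is a $\delta>0$ such that instances with $n$ variables and $m$ clauses cannot be solved in $O(2^{\delta(n+m)})$ time. This follows from the sparsification lemma [15] and the linear-size reduction from 3-SAT [21].
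3. The SETH [14] states that there is no $\varepsilon>0$ such that $q$-SAT on $n$ variables can be solved in $2^{(1-\varepsilon)n}\cdot n^{O(1)}$ time for every fixed $q$.

## 3 A Common Source of Hardness

We first define the source problem and then encode constraint satisfaction in it. Afterwards, we state what a reduction has to achieve to give the three lower bounds.

### 3.1 Vector Selection

> **Vector Selection**
>
> **Input:** Vectors $\vec a_1,\dots,\vec a_N\in\mathbb N_0^D$, each of norm $M$, a partition of $[1,N]$ into $d$ nonempty groups, and a target $\vec t\in\mathbb N_0^D$ of norm $L:=dM$. All numbers are unary.
>
> **Question:** Is there a *selection*, that is, a set $J\subseteq[1,N]$ with $\sum_{i\in J}\vec a_i=\vec t$?

We only consider instances with the following two properties.

- **(P1)** Every selection contains exactly one index from each group.
- **(P2)** We have $D,M\ge2$ and $L\equiv2\pmod4$, and the last entry of each $\vec a_i$ is positive.

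For the packing problems, we use a variant in which one selection is already known.

> **Vector Reselection**
>
> **Input:** An instance of Vector Selection with $N>d$, a selection $J_0$, and an index $i^*\in J_0$.
>
> **Question:** Is there a selection that does not contain $i^*$?

An instance of either problem is *$s$-sparse* if all $\vec a_i$ are $s$-sparse.

**Lemma 3.1.** *Consider $d_0$ nonempty lists of vectors in $\mathbb N_0^{D_0}$ of norm at most $M_0$, and a vector $\vec t_0\in\mathbb N_0^{D_0}$ of norm at most $d_0M_0$. By adding two coordinates and at most one vector, one obtains an instance of Vector Selection with (P1), (P2), $d\le d_0+1$, and $M\le M_0+(d+1)^{d-1}+4$. Its selections correspond bijectively to the ways of choosing one vector from each list such that the sum is $\vec t_0$.*

*Proof.* If $d_0$ is even, add a list that contains only the zero vector. The resulting $d$ lists are the groups, and $d$ is odd. Append the entry $(d+1)^{h-1}$ to each vector of the $h$th list, and append $\sum_{h=1}^d(d+1)^{h-1}$ to the target. Let $M$ be the least integer with $M\equiv2\pmod 4$ and $M>M_0+(d+1)^{d-1}$. Append a last entry that raises the norm of each vector to $M$ and the norm of the target to $dM$. This gives (P2).

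By comparing norms, every selection has size $d$. Hence, there are no carries when the first new coordinate is summed in base $d+1$, which gives (P1). Conversely, a choice of one vector per list that meets the target in the old coordinates also meets it in both new ones. ∎

### 3.2 Encoding Constraint Satisfaction

A *$(g,q)$-CSP*, where $g\ge q\ge2$, has $g$ variables over a domain $\Sigma$. For each set of $q$ variables, it has a nonempty list of allowed tuples. An assignment is *satisfying* if it induces an allowed tuple on each such set.

**Lemma 3.2.** *Let $r\ge1$. A $(g,q)$-CSP can be transformed into an equivalent $s$-sparse instance of Vector Selection, and also into an equivalent $s$-sparse instance of Vector Reselection, with*
$$D=g(r+2)+2,\qquad d\le\tbinom gq+g+1,\qquad s=q(r+2)+2,$$
$$N\le\gamma|\Sigma|^q,\qquad M\le\gamma|\Sigma|^{1/r}.$$
*Here, $\gamma$ is a computable function of $g$, $q$, and $r$. The transformation takes time polynomial in its input and output.*

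*Proof.* Let $Q:=\lceil|\Sigma|^{1/r}\rceil$ and identify $\Sigma$ with a subset of $[0,Q-1]^r$. For $x\in\Sigma$, let
$$\operatorname{code}(x):=\bigl(x_1,\dots,x_r,\ \lfloor\|x\|_2^2/Q\rfloor,\ \|x\|_2^2\bmod Q\bigr)\in[0,rQ]^{r+2}.$$
Each variable lies in $\Delta:=\binom{g-1}{q-1}$ sets of $q$ variables. We claim that for $x,y_1,\dots,y_\Delta\in\Sigma$,
$$\sum_{i=1}^\Delta\operatorname{code}(y_i)=\Delta\cdot\operatorname{code}(x)\quad\Longleftrightarrow\quad y_1=\dots=y_\Delta=x.\tag{1}$$
The left side implies $\sum_iy_i=\Delta x$ and $\sum_i\|y_i\|_2^2=\Delta\|x\|_2^2$. Expanding the squares then gives $\sum_i\|y_i-x\|_2^2=0$. The other direction is trivial.

*Vector Selection.* Reserve a block of $r+2$ coordinates for each variable. We create the following lists, where unspecified blocks are zero.

- The list of a variable $v$ has one vector for each $x\in\Sigma$. Its block for $v$ is $\Delta\cdot(rQ\cdot\vec1-\operatorname{code}(x))$.
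- The list of a set $e$ of $q$ variables has one vector for each allowed tuple $(y_v)_{v\in e}$. For each $v\in e$, its block for $v$ is $\operatorname{code}(y_v)$.

The target is $\Delta rQ\cdot\vec1$. By (1), a choice of one vector per list meets the target if and only if all chosen tuples agree with the chosen values. Lemma 3.1 with $M_0:=q\Delta(r+2)rQ$ gives the stated bounds.

*Vector Reselection.* First add a new value $\bot$ to $\Sigma$ and allow the tuple $(\bot,\dots,\bot)$ on every set of $q$ variables. Any two variables lie in a common such set. Thus, a satisfying assignment uses $\bot$ either everywhere or nowhere. Now apply the construction above. Let $J_0$ be the selection of the all-$\bot$ assignment, and let $i^*$ be the index of the vector that assigns $\bot$ to the first variable. The selections without $i^*$ correspond to the satisfying assignments of the original instance. ∎

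### 3.3 From Reductions to Lower Bounds

From now on, let $\lambda:=\lceil\log_2D\rceil$.

**Theorem 3.3.** *Suppose that a local search problem admits*

- *a) a polynomial-time reduction from Vector Selection with $\tau\le D+2d+2\lambda+8$ and $k\le3L$, or*
- *b) for every fixed $s$, a polynomial-time reduction from $s$-sparse Vector Reselection with $\tau\le D+2s+5$ and $k\le(2sD^{2s}+5)L$.*

*Then the problem*

1. *is W[1]-hard for $\tau$,*
2. *cannot be solved in $f(\tau)\cdot|I|^{o(\tau)}$ time unless the ETH fails, and*
3. *cannot be solved in $f(\tau)\cdot k^{(1-\varepsilon)\tau}\cdot|I|^{O(1)}$ time for any $\varepsilon>0$ unless the SETH fails.*

*Statements 1 and 2 do not need the bound on $k$, and thus apply to any decision problem with a parameter $\tau$ that admits such a reduction.*

*Proof.* *Statement 1.* Finding a clique of size $g$ in an $n$-vertex graph with at least one edge is a $(g,2)$-CSP whose domain is the vertex set. Apply Lemma 3.2 with $r=1$, so that $s=8$, and then apply the given reduction. This takes $f(g)\cdot n^{O(1)}$ time, and $\tau$ is bounded by a function of $g$.

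*Statement 2.* In case b), the same reduction gives $\tau\le3g+23$, and the ETH bound for cliques applies.

In case a), we need fewer groups and start from 1-in-3-SAT. Fix a constant $g$. Split the $n$ variables evenly into $g$ parts and the $m$ clauses evenly into $g$ batches. For each part, create a list with one vector in $\mathbb N_0^g$ for each assignment of this part. The $j$th entry of this vector is a base-4 number with one digit per clause of batch $j$. The digit counts the literals of that clause which the assignment makes true. In the target, all these digits are 1.

Clauses have three literals, so summing one vector per list causes no carries. Hence, the target can be met if and only if the formula is a yes-instance. Lemma 3.1 yields $D=g+2$, $d\le g+1$, $N=O(2^{n/g})$, and $M=O(4^{m/g})$. The reduction then gives $\tau=O(g)$ and $|I|=2^{O((n+m)/g)}$, with an absolute constant in the exponent. For any $\delta>0$ and sufficiently large $g$, an $f(\tau)\cdot|I|^{o(\tau)}$-time algorithm would thus solve 1-in-3-SAT in $O(2^{\delta(n+m)})$ time.

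*Statement 3.* Assume that there is such an algorithm, without loss of generality with $\varepsilon<1$. Fix $q\ge2$ and consider a $q$-SAT formula with $n$ variables. Let $g\ge q$ and $r$ be constants that we choose below.

Split the variables evenly into $g$ parts and regard each part as one variable over a domain of size $2^{\lceil n/g\rceil}$. On a set of $q$ parts, allow the tuples that satisfy all clauses whose variables lie in these parts. If some list is empty, reject. Otherwise, this is an equivalent $(g,q)$-CSP, to which we apply Lemma 3.2 and the given reduction.

We obtain $k=O(2^{n/(gr)})$. Both the time for the reductions and the factor $|I|^{O(1)}$ are $O(2^{\kappa qn/g})$ for a constant $\kappa$. In case a), $\kappa$ depends on neither $g$ nor $r$. In case b), it depends on $s=q(r+2)+2$ but not on $g$. We choose $g$ and $r$ such that
$$\tau\le(1+\varepsilon/2)\,gr\qquad\text{and}\qquad\kappa q/g\le\varepsilon/4.$$

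- In case a), first choose $g$ to satisfy the second inequality. For fixed $g$, we have $\tau\le gr+O(\log r)$, so a large $r$ satisfies the first.
- In case b), first choose $r\ge8/\varepsilon$, which fixes $s$ and $\kappa$. Then $\tau\le(1+\varepsilon/4)gr+2s+7$, so a large $g$ satisfies both.

Now $f(\tau)$ is bounded by a constant and $k^{(1-\varepsilon)\tau}=O(2^{(1-\varepsilon/2)n})$. The total running time is $O(2^{(1-\varepsilon/4)n})$ for every $q$, which contradicts the SETH. ∎

## 4 Lower Bounds for the Partitioning Problems

All our reductions represent the vector $\vec a_i$ by a bin with $\vec a_i(j)$ *data items of kind $j$* for each $j\in[1,D]$. Selecting $i$ means removing all data items from this bin.

For the two graph problems, we call these $N$ bins *sources*. We write $U_j$ for the set of data vertices of kind $j$, and $U:=\bigcup_jU_j$. There are also $L$ bins called *slots*, of which $\vec t(j)$ have kind $j$. Each slot will accept one data vertex of its own kind.

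Spending a separate type on each kind of slot would double $\tau$ and lose a factor of two in the exponent. We therefore test kinds bit by bit. For $p\in[1,\lambda]$, let $\operatorname{bit}_p(j)$ be the $p$th binary digit of $j-1$. For $\beta\in\{0,1\}$, let $U_{p,\beta}$ be the union of all $U_j$ with $\operatorname{bit}_p(j)=\beta$.

### 4.1 Max $c$-Cut

**Theorem 4.1.** *LS Max $c$-Cut, with $c$ part of the input, satisfies Statements 1–3 of Theorem 3.3, where $\tau$ is the neighborhood diversity.*

*Proof.* We give a reduction as in Theorem 3.3 a).

**Intuition:** A large clique is spread evenly over the sources and slots, and it has to stay evenly spread. There is one fault outside the clique. Repairing it pushes $d$ vertices into sources, and these sources have to exchange all their data vertices for vertices from the slots.

**Construction:** The colors are the $N$ sources, the $L$ slots, and two colors *home* and *start*. Besides the data vertices, the initial coloring $\chi$ has the following vertices.

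- Each slot contains one *filler* and $M-1$ *padding vertices*. Let $F$ be the set of fillers and $P$ the set of padding vertices.
- Home contains $Z:=\{z_1,\dots,z_d\}$.
- Start contains two vertices $y$ and $y'$.

We turn $K:=U\cup F\cup P$ into a clique, join each vertex of $Z$ to all of $U\cup P\cup\{y\}$, and add the edge $\{y,y'\}$. The number of faults of $\chi$ is $\mu:=(N+L)\binom M2+1$. We set $k:=2L+d+1$.

To *ban* a set $W$ of these vertices from a color, we add to this color $k+\mu$ new vertices with neighborhood exactly $W$. We ban

- the set $\{y,y'\}\cup(Z\setminus\{z_h\})$ from each source of group $h$,
- the set $\{y,y'\}\cup Z$ from each slot,
- for each $p\in[1,\lambda]$, the set $U_{p,1-\operatorname{bit}_p(j)}$ from each slot of kind $j$,
- the set $K\cup\{y'\}$ from home, and
- the set $K\cup Z$ from start.

No vertex is banned from its initial color, so $\chi$ still has $\mu$ faults.

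*Parameter bounds.* We have $k\le3L$, since $M\ge2$. The original vertices form at most $D+d+4$ neighborhood classes. At most $d+2\lambda+3$ different sets are banned, and each adds at most one class. Thus, $\tau\le D+2d+2\lambda+7$.

**Correctness:** $(\Rightarrow)$ Let $J=\{i_1,\dots,i_d\}$ be a selection, where $i_h$ is in group $h$. Move $y$ to home and each $z_h$ to source $i_h$. Move the $L$ data vertices of the selected sources to distinct slots of their own kind. Move $M$ fillers to each selected source. These are $k$ flips, and only the $\mu-1$ faults inside $K$ remain.

$(\Leftarrow)$ Let $\chi'$ be an improving coloring within distance $k$. For each ban, at least $\mu$ of its vertices keep their color. Hence, $\chi'$ respects all bans.

In particular, the $(N+L)M$ vertices of $K$ use only sources and slots. By strict convexity of $\binom x2$, they cause at least $\mu-1$ faults, with equality only if each source and each slot contains exactly $M$ of them. So this is the case, and $\chi'$ has no other fault.

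The bans keep $y'$ in start, so $y$ is in home. Therefore, each $z_h$ is in a source $i_h$ of group $h$. As $z_h$ is adjacent to all of $K\setminus F$, the $M$ clique vertices in this source are fillers. We have now found $k$ flipped vertices: the vertex $y$, the set $Z$, all $L$ fillers, and the $L$ data vertices of the sources $i_1,\dots,i_d$. No other vertex is flipped.

Each slot has lost its filler and thus receives exactly one of these $L$ data vertices. By the bans, this vertex has the kind of the slot. Consequently, $\sum_h\vec a_{i_h}=\vec t$. ∎

### 4.2 Cluster Editing

For Cluster Editing, we cannot protect every bin by a large attached clique, since cliques of the same type in different clusters would gain from merging. We use only one such clique. The sources and slots are instead complete bipartite graphs, which gain nothing from merging or splitting.

**Lemma 4.2.** *In a bipartite graph, a cluster with $x$ left and $y$ right vertices has score at most $x$. Equality holds if and only if the cluster is complete bipartite and $y-x\in\{0,1\}$.*

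*Proof.* The score is at most $xy-\binom x2-\binom y2=x-\binom{y-x}2$. This bound is attained exactly if all $xy$ possible edges are present. ∎

**Theorem 4.3.** *LS Cluster Editing satisfies Statements 1–3 of Theorem 3.3, where $\tau$ is the neighborhood diversity.*

*Proof.* We again give a reduction as in Theorem 3.3 a).

**Intuition:** A special cluster holds $d$ cliques of size $M$. The only way to improve is to move another clique $Y$ into this cluster, which evicts all $d$ cliques. This gains exactly one point, and only if all remaining clusters attain the bound of Lemma 4.2. Within the flip budget, each evicted clique then has to replace the data vertices of one source.

**Construction:** Set $k:=3L$.

*The core.* We first define a bipartite graph $G_0$, whose vertices we call the *core*. Its left side is $U\cup P\cup F$ and its right side is $R\cup S$. The set $F$ consists of $d$ sets $F_1,\dots,F_d$ of size $M$. The set $S$ consists of sets $S_{p,\beta}$ for $p\in[1,\lambda]$ and $\beta\in\{0,1\}$. The initial clustering $\chi$ determines the sizes of the other sets:

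- Each source contains its $M$ data vertices and $M$ vertices of $R$.
- Each slot of kind $j$ contains $\lambda-1$ vertices of $P$ and, for each $p\in[1,\lambda]$, one vertex of $S_{p,\operatorname{bit}_p(j)}$.
- One further cluster, called *home*, contains $F$.

In $G_0$, all of $R$ is joined to $U\cup F$, and all of $S_{p,\beta}$ is joined to $P\cup U_{p,\beta}$. Both sides of $G_0$ have $n_0:=NM+\lambda L$ vertices.

*The switch.* We obtain $G$ from $G_0$ by turning each $F_h$ into a clique and adding two cliques $Y$ and $A$. The clique $Y$ has $L$ vertices, has no neighbors in the core, and initially forms its own cluster. The clique $A$ is initially in home. It has $2(k+w+1)$ vertices, where $w:=2n_0+L$ is the number of vertices outside $A$.

We give each $v\in F\cup Y$ an even *bonus* $\operatorname{bon}(v)$ and join $v$ to the first $(|A|+\operatorname{bon}(v))/2$ vertices of $A$. If $v$ shares a cluster with all of $A$, then its pairs with $A$ score exactly $\operatorname{bon}(v)$ in total. No other vertex outside $A$ has a neighbor in $A$.

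Each vertex of $F$ has bonus $L$. In $Y$, exactly $(L+2)/4$ vertices have bonus $L/2+1$, and the others have bonus $L/2-1$. All bonuses are even because $L\equiv2\pmod4$. Summing over $Y$ gives
$$\operatorname{bon}(Y)=\tbinom L2+1.$$

*Parameter bounds.* Each of the sets $U_j$, $F_h$, $S_{p,\beta}$, $P$, and $R$ lies within one neighborhood class. The clique $Y$ meets at most two classes, and $A$ meets at most four. Thus, $\tau\le D+d+2\lambda+8$.

**Correctness:** Call a clustering *tidy* if home contains all of $A$ and no vertex of $U\cup P\cup R\cup S$.

*Step 1: Every best clustering within distance $k$ of $\chi$ is tidy.* Suppose that some $v\in A$ is flipped. Its pairs score at most $k+w$ in its new cluster, and they would score at least $|A|-k-w>k+w$ in home. Undoing this flip is thus an improvement that stays within distance $k$. So $A$ remains in home.

Now suppose that some $v\in U\cup P\cup R\cup S$ is in home. Its pairs score at most $w-|A|<-w$ there, and they would score at least $-w$ in its initial cluster. Again, undoing the flip is an improvement.

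*Step 2: An upper bound for tidy clusterings.* Consider a tidy clustering. Let $\alpha$ be the number of vertices of $F$ in home. Let $Y'$ be the set of vertices of $Y$ in home, and let $\eta:=|Y'|$. We bound the score of all pairs.

- The pairs with at least one vertex in $A$ score exactly $\binom{|A|}2+L\alpha+\operatorname{bon}(Y')$.
- The pairs inside $Y$ score at most $\binom L2-\eta(L-\eta)$.
- The pairs between $Y$ and the core score at most $-\alpha\eta$.
- If evaluated in $G_0$, the pairs inside the core score $-\binom\alpha2$ in home. By Lemma 4.2, they score at most $n_0-\alpha$ in the other clusters.
- Passing from $G_0$ to $G$ adds 2 for each pair inside some $F_h$ that shares a cluster. This adds at most $2d\binom M2=L(M-1)$.

Let $\sigma_0:=\binom{|A|}2+\binom L2+n_0+L(M-1)$. We sum the bounds and use the identity $(x-1)\alpha-\binom\alpha2=\binom x2-\binom{x-\alpha}2$ with $x=L-\eta$. This shows that the score is at most $\sigma_0+\psi$, where
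$$\psi:=\binom{L-\eta}2-\binom{L-\eta-\alpha}2-\eta(L-\eta)+\operatorname{bon}(Y').\tag{2}$$
For $\chi$, all the bounds are tight, $\alpha=L$, and $\eta=0$. Hence, $\chi$ has score $\sigma_0+\binom L2$.

*Step 3: The improving tidy clusterings.* Suppose first that $\eta<L$. We use $\operatorname{bon}(Y')\le\eta(L/2+1)$ and $\binom{L-\eta}2=\binom L2-\binom\eta2-\eta(L-\eta)$ in (2) and obtain
$$\psi\le\binom L2-\binom\eta2-2\eta(L-\eta)+\eta\Bigl(\frac L2+1\Bigr)=\binom L2-\frac32\,\eta\,(L-1-\eta)\le\binom L2.$$
So the clustering is not improving. If $\eta=L$, then (2) becomes $\psi=\binom L2+1-\binom{\alpha+1}2$.

Therefore, a tidy clustering is improving if and only if $\eta=L$, $\alpha=0$, and all bounds of Step 2 are tight. This is equivalent to the following three conditions.

- **(i)** Home is exactly $A\cup Y$.
- **(ii)** Each $F_h$ lies within one cluster.
- **(iii)** Every cluster other than home is complete bipartite in $G_0$ and has equally many left and right vertices.

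For (iii), note that both sides of $G_0$ have the same size. So if $y-x\in\{0,1\}$ holds in all these clusters, then $y=x$ holds in all of them.

*Step 4: A selection gives an improvement.* Let $\{i_1,\dots,i_d\}$ be a selection. Move $Y$ to home and each $F_h$ to source $i_h$. Move the $L$ data vertices of these sources to distinct slots of their own kind. These are $3L$ flips, and (i)–(iii) hold.

*Step 5: An improvement gives a selection.* By Steps 1 and 3, there is a clustering $\chi'$ within distance $3L$ of $\chi$ that satisfies (i)–(iii). It flips all of $Y\cup F$. This leaves at most $L$ flips for $U\cup P\cup R\cup S$.

Call a cluster *occupied* if it contains a vertex of $F$ under $\chi'$. By (iii), an occupied cluster contains no vertex of $S$. It thus contains a vertex of $R$, and hence no vertex of $P$. Its number of $R$-vertices minus its number of $U$-vertices therefore equals its number of $F$-vertices. Under $\chi$, this difference is zero in every cluster.

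Summed over the occupied clusters, the difference has grown by $|F|=L$, and one flip raises it by at most one. Hence, there are exactly $L$ remaining flips. Each of them moves a vertex of $R$ into an occupied cluster or a vertex of $U$ out of an occupied cluster.

In particular, no vertex of $S\cup P$ is flipped. Each slot thus has exactly its original $\lambda$ vertices of $S$ and $\lambda-1$ vertices of $P$, and it is not occupied. By (iii), it receives a data vertex that is adjacent to all its $S$-vertices, that is, a data vertex of its own kind. This uses up all $L$ remaining flips. So no vertex of $R$ is flipped, and exactly $\vec t(j)$ vertices of $U_j$ are flipped for each $j$.

An occupied cluster is therefore a source with exactly $M$ vertices of $R$. By (ii) and (iii), it contains exactly one set $F_h$ and no data vertex. Thus, there are $d$ occupied sources, and all their $dM=L$ data vertices are flipped. These are all the flipped data vertices, so the vectors of the occupied sources sum to $\vec t$. ∎

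### 4.3 Bin Packing, Multi Knapsack, and Nash Social Welfare

For these problems, a bin sees only the total size of its items. We need sizes of polynomial magnitude whose sum nevertheless identifies the vector $\vec a_i$. This is where sparsity is used.

Let $\rho:=2sD^{2s}$. The *signature* of a kind $j\in[1,D]$ is
$$\operatorname{sig}(j):=\Bigl(j,\ j^2,\ \dots,\ j^{2s},\ \rho-\sum_{e=1}^{2s}j^e\Bigr)\in\mathbb N_0^{2s+1}.$$
It has norm $\rho$. For $\vec x\in\mathbb N_0^D$, let $\operatorname{sig}(\vec x):=\sum_j\vec x(j)\operatorname{sig}(j)$.

**Lemma 4.4.** *Let $\vec a,\vec x\in\mathbb N_0^D$ have the same norm and the same signature. If $\vec a$ is $s$-sparse, then $\vec x=\vec a$.*

*Proof.* The assumptions give $\sum_j\vec x(j)\pi(j)=\sum_j\vec a(j)\pi(j)$ for every polynomial $\pi$ of degree at most $2s$. Let $T$ be the support of $\vec a$. For $\pi(z)=\prod_{i\in T}(z-i)^2$, the right side is zero. Hence, $\vec x$ vanishes outside $T$. For $j\in T$, the polynomial $\pi(z)=\prod_{i\in T\setminus\{j\}}(z-i)$ now gives $\vec x(j)=\vec a(j)$. ∎

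We first construct bins of different capacities. A packing of all items is *exact* if the load of each bin equals its capacity.

**Lemma 4.5.** *Fix $s$. From an $s$-sparse instance of Vector Reselection, one can compute in polynomial time*

- *items with at most $D+2s+3$ distinct positive sizes and $N$ bins with capacities $c_1,\dots,c_N$, all in unary,*
- *an exact packing $\chi_0$, and*
- *two items $x^\circ$ and $x^*$ that lie in different bins under $\chi_0$,*

*such that the following holds for $k_0:=(\rho+1)L+d+2$. For a yes-instance, some exact packing within distance $k_0$ of $\chi_0$ puts $x^\circ$ and $x^*$ into the same bin. For a no-instance, no exact packing does so, at any distance.*

*Proof.* **Construction:** Each item has a *profile* in $\mathbb N_0\times\mathbb N_0^{2s+1}\times\mathbb N_0$.

- A data item of kind $j$ has profile $(1,\operatorname{sig}(j),0)$.
- A *coin* has profile $(0,\vec e,0)$, where $\vec e$ is one of the $2s+1$ unit vectors.
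- A *token* has profile $(M,\vec0,0)$.
- The single item $x^\circ$ has profile $(0,\vec0,1)$.

The *demand* of bin $i$ is $(M,\operatorname{sig}(\vec a_i),0)$, except that the last entry is 1 for $i=i^*$.

Ignoring $x^\circ$, we call bin $i$ *plain* if it holds exactly the data items described by $\vec a_i$. We call it *selected* if it holds exactly one token and $\rho M$ coins whose unit vectors sum to $\operatorname{sig}(\vec a_i)$. In $\chi_0$, the bins of $J_0$ are selected, all other bins are plain, and $x^\circ$ is in bin $i^*$. This also defines the set of items. Let $x^*$ be a data item of kind $D$. It exists by (P2) and $N>d$, and it is not in bin $i^*$.

The entries of the profiles of all items sum to $NM(\rho+1)+1$. Let $B$ be this sum plus one. We read profiles and demands as base-$B$ numbers to obtain sizes and capacities. They are smaller than $B^{2s+3}$, which is polynomial for fixed $s$. No carries can occur, so a packing is exact if and only if the profiles in each bin sum to its demand.

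**Correctness:** Consider an exact packing. The last entry forces $x^\circ$ into bin $i^*$. By the first entry, each bin $i$ holds either one token and no data item, or $M$ data items and no token. In the first case, it is selected. In the second case, the signatures of its data items already have total norm $\rho M$, so it holds no coin. By Lemma 4.4, it is then plain.

Let $J$ be the set of selected bins. Counting the data items of each kind gives $\sum_{i\notin J}\vec a_i=\sum_{i\notin J_0}\vec a_i$. Hence, $J$ is a selection. If $x^*$ shares a bin with $x^\circ$, then bin $i^*$ is plain, and we have a yes-instance.

Conversely, let $J$ be a selection without $i^*$. Make the bins of $J$ selected and all other bins plain. Since $|J|=|J_0|$ and $\operatorname{sig}$ is linear, this uses exactly the available items. At most $L$ items leave the bins of $J\setminus J_0$, and at most $\rho L+d$ items leave the bins of $J_0\setminus J$. No other item has to move. By (P2), bin $i^*$ now contains a data item of kind $D$. If $x^*$ is elsewhere, swap it with this item. This costs two more flips. ∎

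We now make the bins identical by filling them up with many small items. The search radius will be too small to move a relevant amount of these.

**Theorem 4.6.** *The following problems satisfy Statements 1–3 of Theorem 3.3, even if all numbers are unary:*

- *LS Vector Bin Packing in dimension one with identical bins,*
- *LS Multi Knapsack with identical knapsacks, where each item has a single number as its weight and value in all knapsacks, and*
- *LS Nash Social Welfare with identical agents.*

*Proof.* We give reductions as in Theorem 3.3 b).

**Construction:** Start with the items of Lemma 4.5. Set
$$k:=k_0+1,\qquad\Lambda:=2k+4,\qquad C:=\Lambda\cdot(1+\max_ic_i).$$
Multiply all sizes by $\Lambda$. Then increase the size of $x^*$ by one and decrease the size of $x^\circ$ by one. Extend $\chi_0$ to a packing $\chi$ by adding $(C-\Lambda c_i)/2\ge1$ *grains* of size 2 to each bin $i$.

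Under $\chi$, the bin of $x^*$ has load $C+1$, the bin of $x^\circ$ has load $C-1$, and all other bins have load $C$. We call a packing *balanced* if all $N$ bins have load $C$.

*Parameter bounds.* There are at most $D+2s+5$ distinct sizes, and $k\le(\rho+5)L$. All sizes and the number of items are polynomial.

**Correctness:** For a yes-instance, the packing of Lemma 4.5 with all grains left in place is balanced. It has distance at most $k-1$ from $\chi$.

Conversely, let $\chi'$ be a balanced packing within distance $k+1$ of $\chi$. Let $w_i$ be the total original size of the items other than grains that $\chi'$ puts into bin $i$. The number of grains in this bin has changed by at most $k+1$. Therefore,
$$|\Lambda w_i-\Lambda c_i|\le2(k+1)+1<\Lambda.$$
So $w_i=c_i$ for all $i$. Moreover, $C$ is even, and $x^\circ$ and $x^*$ are the only items of odd size. They thus share a bin, and Lemma 4.5 shows that we have a yes-instance.

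It remains to show that, in each of the three problems, the improving solutions are the balanced packings.

*Vector Bin Packing.* Give every bin capacity $C$. Then $\chi$ has overload 1. Since the total size is $NC$, a packing has overload 0 if and only if it is balanced.

*Multi Knapsack.* Take $N$ knapsacks of capacity $C$ and use the sizes as weights and values. The initial solution is $\chi$, except that one grain from the bin of $x^*$ is unpacked. It is feasible and has value $NC-2$. All sizes are at least 2. So a feasible solution is better if and only if it packs all items, that is, if and only if it is balanced. The initial solution has distance 1 from $\chi$, which the bounds $k-1$ and $k+1$ above allow for.

*Nash Social Welfare.* Take $N$ agents and use the sizes as utilities. Then $\chi$ has product $(C^2-1)C^{N-2}$, and a balanced packing has product $C^N$. Now consider any other vector of $N$ nonnegative integers with sum $NC$. Repeatedly shift one unit from an entry above $C$ to an entry below $C$. This never decreases the product, and the last vector before the balanced one has product $(C^2-1)C^{N-2}$. Hence, only balanced packings improve on $\chi$. ∎

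### 4.4 Nash Social Welfare without a Search Radius

**Theorem 4.7.** *Deciding whether an instance of Nash Social Welfare has an allocation whose product reaches a given binary threshold is W[1]-hard for $\tau$. It cannot be done in $f(\tau)\cdot|I|^{o(\tau)}$ time unless the ETH fails. This holds even if*

- *all utilities are positive and unary, and*
- *the agents agree on the utilities of all item types but one.*

*Proof.* Take the items of Lemma 4.5 and merge $x^\circ$ and $x^*$ into one item whose size is the sum of their sizes. Now an exact packing exists if and only if we have a yes-instance.

Create one agent per bin, and let every agent value these items by their size. Let $T:=\sum_ic_i$ and $W:=8T$. Add $N$ identical *large items*, which agent $i$ values at $W-c_i$ each. The threshold is $W^N$. There are at most $D+2s+5$ types.

Suppose that some agent receives no large item. This agent has utility at most $T$, and the utilities of the others sum to at most $(N+1)W$. By the inequality of arithmetic and geometric means, the product is at most
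$$T\cdot\Bigl(\frac{(N+1)W}{N-1}\Bigr)^{N-1}\le e^2\,T\,W^{N-1}<W^N.$$

Otherwise, each agent has exactly one large item, and the utilities sum to $NW$. The product then reaches $W^N$ if and only if all utilities equal $W$. This is the case if and only if the remaining items form an exact packing. Statements 1 and 2 of Theorem 3.3 complete the proof. ∎

## 5 Matching Algorithms

The following routine bound shows that the factor $1-\varepsilon$ in Statement 3 cannot be replaced by 1.

**Proposition 5.1.** *If all numbers are unary, then LS Max $c$-Cut, LS Cluster Editing, LS Vector Bin Packing, LS Multi Knapsack, and LS Nash Social Welfare can be solved in $(4k+1)^\tau\cdot|I|^{O(1)}$ time.*

*Proof.* We may assume that $k$ is at most the number of items. As in [13], the contribution of a bin to the objective depends only on how many items of each type it holds. Describe the change of these numbers in bin $i$ by a vector $\vec x_i\in[-k,k]^\tau$. We allow only changes that result in a possible content of the bin and, for a knapsack, respect its capacity.

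Such changes can be realized by at most $k$ flips if and only if $\sum_i\vec x_i=\vec0$ and $\sum_i\|\vec x_i\|_1\le2k$. In this case, all partial sums of the $\vec x_i$ lie in $[-k,k]^\tau$.

For the first four problems, the objective is a sum of polynomially bounded contributions. For each bin $i$, list all triples $(\vec x_i,\|\vec x_i\|_1,v)$, where $v$ is the resulting contribution. Compute the sumset of these lists, one bin at a time. After each step, discard the triples whose vector leaves $[-k,k]^\tau$ or whose second entry exceeds $2k$. Each step is a convolution on a grid with $(4k+1)^\tau\cdot|I|^{O(1)}$ points, and the fast Fourier transform performs it in near-linear time. In the end, look for an improving triple with vector $\vec0$.

For Nash Social Welfare, use dynamic programming and choose the entries of $\vec x_1,\vec x_2,\dots$ one at a time. A state consists of the current position, the vector sum so far, the total norm so far, and the utility of the current agent from the types handled so far. For each state, store the largest product of the utilities of the completed agents. There are $(2k+1)^\tau\cdot|I|^{O(1)}$ states, each with at most $2k+1$ transitions. ∎

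For the remaining problem of Table 1, the dependence on $k$ can be removed.

**Proposition 5.2.** *LS Vertex Cover can be solved in $2^\tau\cdot n^{O(1)}$ time, where $\tau$ is the neighborhood diversity.*

*Proof.* Let $X$ be the complement of the given vertex cover. Try every set $\mathcal C$ of neighborhood classes with no edges between different classes of $\mathcal C$. Let $r$ be the number of vertices of $X$ outside $\bigcup\mathcal C$. Extend $X\cap\bigcup\mathcal C$ to a maximum independent set of $\bigcup\mathcal C$, which contains all vertices of each independent class and one vertex of each other class. Let $a$ be the number of added vertices. Accept if $a>r$ and $2r+1\le k$.

If we accept, then removing $r$ vertices from $X$ and adding $r+1$ is an improvement. Conversely, let $X'$ be a larger independent set within distance $k$ of $X$, and let $\mathcal C$ be the set of classes that it meets. Then $|X|<|X'|\le|X|-r+a$, so $a>r$. Moreover, $|X\setminus X'|\ge r$ and $|X'\setminus X|\ge r+1$, so $2r+1\le k$. ∎

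## 6 Discussion

We determined how far the $k^{O(\tau)}\cdot|I|^{O(1)}$ bound of [13] can be improved for the six problems in Table 1. For LS Vertex Cover, the search radius can be removed from the running time. For the other five, this is impossible unless FPT = W[1]. Under the SETH and for unary numbers, their optimal exponent of $k$ is $\tau$, up to lower-order terms.

On the instances of Theorem 4.6, the hardness comes from the search radius. An improving solution at arbitrary distance is just a packing into $N$ bins of capacity $C$, and deciding whether one exists is FPT for $\tau$ [18, Theorem 6].

Our results leave several cases open. All our reductions use many bins, so they do not apply to Max $c$-Cut with fixed $c$. The item sizes in Theorem 4.6 are polynomial but unbounded, so the theorem does not cover the 0/1 vectors of the production planning application in [13]. Finally, Proposition 5.1 needs unary numbers. For binary numbers, it would be interesting to know whether the exponent $\tau$ can still be reached.
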